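# How Much Training Does FDD Massive MIMO Need? Exact High-SNR Answers for Generic Multipath Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressed sensing counts the pilots needed to reconstruct a sparse channel, but a base station can serve its users without reconstructing their channels. This paper studies the overhead that no transmission scheme can avoid. We consider a frequency-division duplexing (FDD) downlink with an $M$-element uniform linear array, $K\le M$ single-antenna users, coherence time $T$, known angles of departure, unknown Gaussian path gains, and free causal output feedback. For $T\ge 2K-1$ and almost all angles, we determine the high-SNR pre-log of the sum capacity exactly. With $s$ paths per user, the overhead per user and block, rounded up, is the least positive integer $N$ such that $(s-N)(K-N)\le M-K$. If a fraction of order $\mathrm{SNR}^{-\alpha}$ of the channel power lies outside the known paths, $0<\alpha\le1$, the overhead interpolates linearly in $\alpha$ between its value for perfect information and $K$. For any fixed $K$ and $T$ and accurate support information, we also determine the pre-log of all sufficiently large arrays, for almost all angles and generic limiting ratios of paths to antennas. With equal path numbers and enough users, the ratio $G=M/s$ then enters additively: for $1<G\le T$ the pre-log is about $(T+G)^2/(4T)$, compared with $GT/4$ for orthogonal user groups.**

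***Index Terms*—Massive MIMO, FDD, training overhead, noncoherent capacity, partial support information, feedback, Schubert calculus, Wronskian.**

## I. Introduction

An FDD base station (BS) learns its downlink channels from what the user equipments (UEs) receive and feed back. The symbols spent on this purpose limit the multiplexing gain of a large array. Shen, Zhang, Alsusa, and Letaief [1] asked how much training is needed when the channels are sparse in angle and partial support information is available. They gave a sharp estimate for one UE whose channel is reconstructed from Gaussian pilots by weighted $\ell_1$ minimization, and left the multiuser case for future study.

Reconstructing a channel with $s$ paths takes at least $s$ pilots, even if every angle is known. Communication can be cheaper, because the BS only has to learn the channels on the subspace in which it transmits. It may choose that subspace so that many paths of one UE become linearly dependent. It may also adapt its pilots to the feedback, let them carry data, or use no pilots at all. The training that is really needed should therefore be defined through capacity.

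In this paper, we compute this quantity at high signal-to-noise ratio (SNR) for the physical multipath model of [1, Eq. (4)], without placing the angles on a grid.

### A. Related Works

For independent Rayleigh fading, the noncoherent pre-log is $\max_{m\le\min(M,K)}m(1-m/T)$ [2], and pilots attain it [3]. Joint spatial division and multiplexing [4] uses correlation to lower the overhead. When the UEs form $G$ groups, with identical eigenspaces within a group and orthogonal ones across groups, the ceiling of about $T/4$ is multiplied by $G$ [5].

For less structured eigenspaces, the closest results are achievable schemes. Khalilsarai *et al.* [6] select discrete Fourier transform (DFT) beams so that each effective channel has low dimension while the effective channel matrix has high rank. Our first scheme has the same design objective, with arbitrary beams. Zhang *et al.* [7] treat overlapping eigenspaces by pre-beamforming and product superposition [8], in which one signal serves as both pilot and data. Our schemes also use that principle. Xiong *et al.* [9] recently found the pre-log of a point-to-point multipath link without prior channel knowledge. We know of no earlier matching converse for the noncoherent multiuser downlink with generic eigenspaces.

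Three tools are taken from elsewhere. Bounding capacity through an auxiliary output density is the duality method of [10]. Schubert calculus was applied to interference alignment in [11]. The use of Wronskians at coalescing points comes from Eisenbud and Harris [12].

### B. Contributions

All results concern the high-SNR limit at fixed geometry, with free causal output feedback.

1) We prove an upper bound on the pre-log for arbitrary covariance matrices and every coherence time (Theorem 3). It allows adaptive nonlinear encoding and even joint decoding by the UEs.
2) For $T\ge2K-1$, arbitrary path numbers, and almost all angles, we show that the bound is attained at every accuracy level $0<\alpha\le1$ (Theorem 5). For equal path numbers this gives the rule $(s-N)(K-N)\le M-K$ (Corollary 6).
3) For any fixed $K$ and $T$, accurate support information, generic limiting path fractions, and almost all angles, we show that the bound is attained by all sufficiently large arrays (Theorem 9). This gives the additive law in $T+G$ (Corollary 10).

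### C. Organization and Notations

Section II gives the model and Section III two transmission schemes. Section IV establishes their optimality. Section V evaluates the formulas, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* $\sigma_j(\cdot)$: $j$th largest singular value, $\|\cdot\|$: Euclidean or operator norm, $(\cdot)^H$: conjugate transpose, $(\cdot)^\dagger$: pseudoinverse, $(x)^+=\max(x,0)$, $\mathrm{Gr}(m,M)$: the Grassmannian of $m$-dimensional subspaces of $\mathbb C^M$, and $\mu=\min(K,T)$. A subspace $F$ is identified with an orthonormal basis matrix when convenient. Logarithms are natural.

## II. System Model

A BS with $M$ antennas sends independent messages to $K\le M$ UEs. In slot $t$, UE $k$ receives
$$y_{kt}=h_kx_t+z_{kt},\tag{1}$$
where the $z_{kt}$ are independent $\mathcal{CN}(0,1)$. The row vectors $h_k$ are constant over blocks of $T$ slots and independent across blocks and UEs. No terminal knows their realizations in advance.

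The input $x_t$ may depend on the messages, on private randomness, and on all earlier outputs of all UEs. Its expected power, averaged over a codeword, is at most $P$.

### A. Multipath Channels and Partial Support Information

The channel of UE $k$ is
$$h_k=\bar h_k+\sqrt\epsilon\,\tilde h_k,\qquad \bar h_k=\sum_{p=1}^{s_k}g_{kp}\,[1,\zeta_{kp},\dots,\zeta_{kp}^{M-1}],\qquad \zeta_{kp}=e^{-\mathrm j\pi\cos\theta_{kp}},\tag{2}$$
with $1\le s_k\le M$. The gains $g_{kp}$ are independent circular Gaussian variables with positive variances. The angles $\theta_{kp}$ and these variances are fixed and known, and form the support information.

The independent vector $\tilde h_k\sim\mathcal{CN}(0,I_M)$ represents what this information misses. We put $\epsilon=P^{-\alpha}$ and call $\alpha\in(0,1]$ the *accuracy*. For $\alpha=1$ we also allow $\epsilon=0$. This exponent is a high-SNR counterpart of the accuracy in [1], which is a fraction of correct indices.

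Let $R_k=\mathbb E[\bar h_k^H\bar h_k]$ and $V_k=\ker R_k$. Then $\bar h_k$ is a nondegenerate Gaussian vector on the annihilator of $V_k$. For $F\in\mathrm{Gr}(m,M)$, the effective channel $\bar h_kF$ ranges over a space of dimension
$$r_k(F)=m-\dim(F\cap V_k).\tag{3}$$

Section III and Theorem 3 hold for arbitrary nonzero covariances $R_k$. Elsewhere, *for almost all geometries* means for Lebesgue-almost all angles and all positive path variances. Those results also hold almost surely for arbitrary covariances of ranks $s_k$ whose null spaces are independent and uniformly distributed.

### B. Training Overhead

Let $C(P)$ be the sum capacity per slot. Let $d^-$ and $d^+$ be the lower and upper limits of $C(P)/\log P$ as $P\to\infty$. When they agree, we write $d$ for their value and define the *training overhead* $N^\star$ by
$$d=K\left(1-\frac{N^\star}{T}\right).\tag{4}$$
Thus $N^\star$ is the number of slots per block that the average UE loses under the best scheme.

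## III. CSI Acquisition Using Aligned Pilots

Both schemes use data symbols that are independent and uniform on the unit square of $\mathbb C$. Put $A=\sqrt P/\log P$. We realize all underlying random variables on one probability space, independent of $P$. In this section, $O(\cdot)$ denotes a bound for large $P$ with an almost surely finite random constant.

Every transmitted vector will have norm $O(A)$. The BS stays silent if the norm would exceed $\sqrt P$, an event whose probability tends to zero.

A symbol that its UE estimates with error $O(P^{-\beta/2}\log P)$ contributes $\beta$ to $Td^-$. To see this, divide the square into equal cells of side about $P^{-\beta/2}\log^2P$. The UE finds the cells of all its symbols with probability tending to one, and Fano's inequality bounds its mutual information from below. Feedback is used only within a block, so independent random codes across blocks achieve these mutual informations simultaneously.

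The two schemes end in the same way. In the first $m$ slots the BS sends $AX_0$, where $X_0=O(1)$ is $M\times m$. Let $A\hat\Gamma$ be the $m\times m$ matrix received by UEs $1,\dots,m$, and suppose that $\hat\Gamma$ converges almost surely to an invertible matrix. In each later slot the BS sends $AX_0\hat\Gamma^{-1}u$, where $u$ holds $m$ new symbols. Those UEs receive $Au+O(1)$. This phase contributes $m(T-m)$ to $Td^-$.

### A. Alignment by a Fixed Pre-Beamformer

*Proposition 1:* Let $T\ge K$ and $F\in\mathrm{Gr}(K,M)$. If $\bar h_1F,\dots,\bar h_KF$ are almost surely linearly independent, then
$$Td^-\ge K(T-K)+\alpha\sum_k\big(K-r_k(F)\big).\tag{5}$$

*Proof:* Write $r_k=r_k(F)$, and let $L_k$ be the $r_k$-dimensional space in which $\bar h_kF$ lies. In slot $t\le K$ the BS sends $AFv_t$, chosen as follows.

For each $k$ with $r_k<t$, it computes the vector $\hat g_k\in L_k$ satisfying $\hat g_kv_i=y_{ki}/A$ for $i\le r_k$. It stacks these rows into $\Gamma_t$ and sets
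$$v_t=\Gamma_t^\dagger u_t+(I-\Gamma_t^\dagger\Gamma_t)\xi_t.$$
Here $u_t$ holds one symbol for each such UE, and $\xi_t$ is a new standard Gaussian vector. If there is no such UE, $v_t=\xi_t$.

First set the noise and $\tilde h_k$ to zero. By induction on $t$, the estimates are exact, $\Gamma_t$ has full row rank, and $v_t$ has a density given the channels and the past. Hence, almost surely, the equations defining each $\hat g_k$ are nonsingular and $v_1,\dots,v_K$ are linearly independent. UE $k$ receives $A$ times its symbol in each slot $r_k<t\le K$.

All these operations are smooth near such a nonsingular realization. Restoring $\sqrt\epsilon\,\tilde h_k$ and $z_{kt}/A$ therefore changes the $v_t$ and the normalized outputs by $O(P^{-\alpha/2}\log P)$. Each of the $\sum_k(K-r_k)$ symbols contributes $\alpha$, and the final phase applies with $m=K$. ■

### B. Alignment by Data-Dependent Pilots

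The second scheme can deliver data to more than $m$ UEs during $m$ pilot slots.

*Proposition 2:* Let $\alpha=1$ and $m\le\mu$, and let $W_1,\dots,W_K$ be proper subspaces of $\mathbb C^m$. Consider the restriction map
$$\Phi:\mathbb C^{M\times m}\to\bigoplus_k\mathrm{Hom}(W_k,\mathbb C^M/V_k).$$
Suppose that

(i) $\Phi$ is onto, and

(ii) for some $X\in\ker\Phi$, almost surely all $\bar h_kX$ are nonzero and $\bar h_1X,\dots,\bar h_mX$ are linearly independent.

Then $Td^-\ge m(T-m)+\sum_k\dim W_k$.

*Proof:* Choose $c_k$ with $Xc_k\notin V_k$, and a basis $(b_{ki})_i$ of $W_k$. Given symbols $u_{ki}$ and a small constant $\eta>0$, impose the linear conditions
$$X_0(b_{ki}-\eta u_{ki}c_k)\in V_k\quad\text{for all }k,i.$$
Let $X_0$ be the orthogonal projection of $X$ onto their solution space. By (i), $X_0\to X$ as $\eta\to0$, uniformly in the symbols. Fix $\eta$ so small that $X_0c_k\notin V_k$ and the independence in (ii) persists.

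The BS sends $AX_0$. From its received row $y_k$, UE $k$ computes
$$\frac{y_kb_{ki}}{\eta\,y_kc_k}=u_{ki}+O(1/A).$$
The final phase adds $m(T-m)$. ■

## IV. Training Overhead Analysis

### A. A Converse for All Schemes

Define
$$D_0=\max_{1\le m\le\mu}m(T-m),\qquad D_1=\max_{1\le m\le\mu}\ \max_{F\in\mathrm{Gr}(m,M)}\Big[m(T-m)+\sum_k\big(m-\max\{1,r_k(F)\}\big)\Big].\tag{6}$$

*Theorem 3:* For arbitrary covariances, every $T$, and $\alpha\in(0,1]$,
$$Td^+\le(1-\alpha)D_0+\alpha D_1.\tag{7}$$

*Proof:* See Appendix A. ■

The $k$th summand in (6) equals $\min\{m-1,\dim(F\cap V_k)\}$, which cannot decrease when $F$ is enlarged. If $T\ge2K-1$, then $m(T-m)$ is also nondecreasing on the integers $m\le K$. In this case
$$D_0=K(T-K),\qquad D_1=KT-\min_{F\in\mathrm{Gr}(K,M)}\sum_k\max\{1,r_k(F)\}.\tag{8}$$

### B. Arrays of Any Size

To match (8) with Proposition 1, we must find which ranks can be imposed simultaneously. We must also show that imposing them leaves the $K$ effective channels independent.

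For $1\le n_k\le\min(s_k,K)$, the condition $r_k(F)\le n_k$ defines a Schubert variety $\Omega_k\subset\mathrm{Gr}(K,M)$. Its partition is the rectangle with $K-n_k$ rows and $s_k-n_k$ columns [13, Ch. 9]. If a nonempty rectangle does not fit in the $K\times(M-K)$ box, the variety is empty and its class is zero.

*Definition 4:* An integer vector $(n_1,\dots,n_K)$ in this range is *admissible* if the product of these $K$ Schubert classes is nonzero. Equivalently, the product of the Schur functions of the rectangles contains a partition that fits in the $K\times(M-K)$ box. Let $\bar n$ be the minimum of $\frac1K\sum_kn_k$ over admissible vectors.

The vector $n_k=\min(s_k,K)$ is always admissible. The number $\bar n$ depends only on $M,K,s_1,\dots,s_K$, and can be computed by the Littlewood–Richardson rule.

*Theorem 5:* Let $T\ge2K-1$ and $\alpha\in(0,1]$. For almost all geometries, $d$ exists and
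$$N^\star=\alpha\bar n+(1-\alpha)K.\tag{9}$$

*Proof:* See Appendix B. ■

*Corollary 6:* Let $s_k=s$ for all $k$, and put
$$\nu=\max\Big\{1,\ \tfrac12\Big(s+K-\sqrt{(s-K)^2+4(M-K)}\Big)\Big\}.$$
Then $\nu\le\bar n\le\lceil\nu\rceil$. In particular, for $\alpha=1$, $T\ge2K-1$, and almost all geometries, $\lceil N^\star\rceil$ is the least positive integer $N$ with
$$(s-N)(K-N)\le M-K.\tag{10}$$

*Proof:* The codimensions of an admissible vector satisfy $\sum_k(s-n_k)(K-n_k)\le K(M-K)$. Convexity gives $(s-\bar n)(K-\bar n)\le M-K$, and hence $\bar n\ge\nu$.

Now let $N=\lceil\nu\rceil$, $a=K-N$, and $b=s-N$, so that $ab\le M-K$. We show that $(N,\dots,N)$ is admissible, which is clear if $ab=0$. Otherwise, fill a $K\times a$ rectangle column by column, $a$ cells at a time. Each of the $K$ steps adds a vertical strip. By Pieri's rule, this rectangle occurs in the product of $K$ columns of height $a$.

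Nonvanishing of Littlewood–Richardson coefficients is preserved when all partitions are multiplied by $b$, as one sees by taking the $b$th power of a nonzero invariant section. Thus the $K\times ab$ rectangle occurs in the product of $K$ rectangles of size $a\times b$. It fits in the box. ■

For $N=1$, (10) is the condition $s(K-1)<M$ for each beam to null all other UEs. For $s=M$, it gives $N=K$, in agreement with [2]. In the latter case it is better to serve fewer UEs once $T<2K-1$, so the range of $T$ in Theorem 5 cannot be enlarged in general.

The exceptional geometries can behave quite differently, and the DFT-sparse model supplies examples.

*Corollary 7:* Suppose that the range of each $R_k$ is spanned by $s$ DFT beams, and that each of the $M$ beams belongs to exactly $sK/M$ UEs. For $T\ge2K-1$,
$$N^\star=\alpha\,sK/M+(1-\alpha)K.$$

*Proof:* Let $S_k$ be the support of UE $k$. In the DFT basis, any $F\in\mathrm{Gr}(K,M)$ has a set $S$ of $K$ independent rows. Hence $\sum_kr_k(F)\ge\sum_k|S_k\cap S|=sK^2/M$. By Hall's theorem the supports have distinct representatives. The span of those beams attains equality and satisfies the hypothesis of Proposition 1. Now compare (5) with (7) and (8). ■

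### C. Any Number of Users and Any Coherence Time

*Definition 8:* For $\rho\in[0,\infty)^K$, let $A_m(\rho)$ be the maximum of $\sum_k\dim W_k$ over proper subspaces $W_k\subsetneq\mathbb C^m$ satisfying
$$\sum_k\rho_k\dim(E\cap W_k)\le\dim E\quad\text{for every subspace }E\subset\mathbb C^m.\tag{11}$$
Put $D(\rho)=\max_{1\le m\le\mu}\,[m(T-m)+A_m(\rho)]$.

*Theorem 9:* Let $\alpha=1$ and $M>\mu^2$, and define
$$\rho_k^-=\frac{(s_k-\mu)^+}{M},\qquad\rho_k^+=\frac{s_k+\mu}{M-\mu^2}.$$

1) For almost all geometries, $D(\rho^+)\le Td^-\le Td^+\le D(\rho^-)$.
2) Fix $K$ and $T$, and let $s_k/M\to\rho_k$ as $M\to\infty$. Assume that $\sum_k\rho_ke_k\notin\{1,\dots,\mu\}$ for all $e\in\{0,\dots,\mu\}^K$. Then $d=D(\rho)/T$ for every sufficiently large $M$ and almost all geometries.

*Proof:* See Appendix C. ■

*Corollary 10:* Let $\alpha=1$, $s_k=s$, and $M/s\to G>1$. Fix $T\ge2$ and $K\ge TG$, and assume that none of $G,2G,\dots,TG$ is an integer. For every sufficiently large $M$ and almost all geometries,
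$$d=\frac1T\max_{2\le m\le T}\big\lfloor m(T+G-m)\big\rfloor.\tag{12}$$

*Proof:* Here $\rho_k=1/G$ and $\mu=T$. Taking $E=\mathbb C^m$ in (11) gives $A_m\le\lfloor mG\rfloor$. For $m\ge2$, equality is attained by $\lfloor mG\rfloor$ lines in general position, because a proper subspace $E$ contains at most $\dim E$ of them. The term $m=1$ equals $T-1$ and is dominated by the term $m=2$. ■

The value (12) is within $5/(4T)$ of $(T+G)^2/(4T)$ when $G\le T$. It equals $\lfloor TG\rfloor/T$ when $G\ge T$.

## V. Numerical Examples

The table evaluates Corollaries 6 and 7 for $M=100$ and $s=20$, the dimensions in [1, Fig. 3], with $\alpha=1$ and $T\ge2K-1$.

| $K$ | 5 | 10 | 20 | 40 |
|---|---|---|---|---|
| Pilots for reconstruction with known angles | 20 | 20 | 20 | 20 |
| $N^\star$ for generic angles | 1 | in $[4.27,5]$ | in $[11.05,12]$ | in $[17.35,18]$ |
| $N^\star$ for regular DFT supports | 1 | 2 | 4 | 8 |

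For $K=20$, one can let each beam null four other UEs, or let all beams null four paths of every UE. Either design leaves effective channels of dimension 16. Alignment reduces this to 12.

For Corollary 10, take $T=200$ and $G$ close to 10. Independent fading gives $d=50$, and ten orthogonal groups give $d=500$. Generic angles give $d\approx55$.

## VI. Conclusions

We have determined the high-SNR cost of channel uncertainty in a generic multipath FDD downlink in two regimes. The first has $T\ge2K-1$, any array size, and any accuracy $\alpha\in(0,1]$. The second has any fixed $K$ and $T$, accurate support information, and large arrays with generic path fractions. The cost can be far below that of channel reconstruction, and well above what grid and orthogonal-group models predict.

The SNR tends to infinity before anything else varies. The constants in the converse depend on the angles, so approximate nulling may give larger slopes at moderate SNR. Uplink feedback is not charged. Outside the two regimes, Theorem 3 remains valid, but we do not claim that it is tight.

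## Appendix A: Proof of Theorem 3

Here all constants are deterministic and depend only on $M,K,T$ and the $R_k$.

*Step 1: Feedback.* For one block, write $Y=HX+Z$ and
$$Q_k=I_T+X^H(R_k+\epsilon I)X.$$
Condition on the messages, the private randomness, and all outputs before slot $t$. The inputs through slot $t$ are then fixed, and the $h_k$ have independent Gaussian posteriors. The conditional variance of $y_{kt}$ is the ratio of the leading principal minors of $Q_k$ of orders $t$ and $t-1$. These ratios telescope.

Let $q$ be any probability density on $\mathbb C^{K\times T}$. By Fano's inequality, the sum rate $R$ satisfies
$$TR\le\mathbb E\Big[-\log q(Y)-\sum_k\log\det Q_k\Big]+O(1).\tag{13}$$
The expectation includes a uniformly chosen block of the code, so $\mathbb E\|X\|^2\le TP$.

*Step 2: An output density.* Fix an ordering of the rows and columns of $Y$ and perform Gaussian elimination. At step $j\le\mu$, record the first row and column of the current Schur complement, which have $T+K-2j+1$ entries together. The map from $Y$ to the $KT$ recorded entries is defined almost everywhere. It is a composition of shears and so preserves volume.

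Give the recorded entries independent densities proportional to
$$\big[(e+|v|^2)\log^2(e+|v|^2)\big]^{-1},$$
and let $q$ be the average of the resulting densities over all orderings.

To bound $q(Y)$ from below, use the ordering given by complete pivoting, with pivots $p_j$. The entries recorded at step $j$ have modulus at most $|p_j|$, and $|p_{j+1}|\le2|p_j|$. The leading $j\times j$ submatrix is $L\,\mathrm{diag}(p_1,\dots,p_j)\,U$, where $L$ and $U$ are unit triangular with entries of modulus at most one. Their inverses are bounded, so $|p_j|\le C\sigma_j(Y)$. At the first step, we instead bound the entry of the pivot column in row $k$ by $\|y_k\|$.

Write $h_k=w_k(R_k+\epsilon I)^{1/2}$ with $w_k$ standard Gaussian, and put $\gamma=1+\sum_k\|w_k\|^2+\|Z\|_F^2$. For every realization,
$$\sigma_j(Y)^2\le C\gamma\,(1+\sigma_j(X)^2),\qquad\|y_k\|^2\le\gamma\|Q_k\|.$$
The law of $\gamma$ does not depend on the code, and $\mathbb E\log\gamma=O(1)$. By Jensen's inequality, the squared logarithms in $q$ contribute $O(\log\log P)$.

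Let $\ell_j=\log(1+\sigma_j(X)^2)$ and $\Delta(Q)=\log\det Q-\log\|Q\|$. Then (13) gives
$$TR\le\mathbb E\Big[(T-1)\ell_1+\sum_{j=2}^\mu(T+K-2j+1)\ell_j-\sum_k\Delta(Q_k)\Big]+o(\log P).\tag{14}$$

*Step 3: Separating the unknown component.* Put
$$B=I+\epsilon X^HX,\qquad\tilde X=XB^{-1/2},\qquad\tilde Q_k=I+\tilde X^HR_k\tilde X.$$
Since $Q_k=B^{1/2}\tilde Q_kB^{1/2}$, we have $\Delta(Q_k)\ge\Delta(B)+\Delta(\tilde Q_k)$.

Let $\ell_j'=\log(1+\epsilon\sigma_j(X)^2)$ and $\tilde\ell_j=\log(1+\sigma_j(\tilde X)^2)$. Then $\ell_j\le\ell_j'+\tilde\ell_j$ and $\Delta(B)\ge\sum_{j=2}^\mu\ell_j'$. The coefficients of the $\ell_j$ in (14) are nonnegative, so the bracket there is at most
$$\sum_{j=1}^\mu(T-2j+1)\ell_j'+\Psi,\qquad\Psi=\sum_{j=1}^\mu(T-2j+1)\tilde\ell_j+\sum_k\Big(\sum_{j=2}^\mu\tilde\ell_j-\Delta(\tilde Q_k)\Big).$$
As $\sum_{j\le m}(T-2j+1)=m(T-m)$, summation by parts bounds the first sum by $D_0\ell_1'$. Moreover,
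$$\mathbb E\ell_1'\le(1-\alpha)\log P+O(1),\qquad\mathbb E\tilde\ell_1\le\alpha\log P+O(1),$$
where the second bound uses $\|\tilde X\|^2\le\min\{1/\epsilon,\|X\|^2\}$. It remains to prove $\Psi\le D_1\tilde\ell_1+O(1)$.

*Step 4: Counting at each power level.* There is $c\in(0,1)$ with the following property. For every $m\le\mu$ and $F\in\mathrm{Gr}(m,M)$, some $F_0\in\mathrm{Gr}(m,M)$ is such that each $F^HR_kF$ has at least $r_k(F_0)$ eigenvalues exceeding $c$. Indeed, each $F_0$ serves a neighborhood of itself with some positive constant, and finitely many such neighborhoods cover the Grassmannians.

For $u\ge1$, let $m(u)$ count the indices $j\le\mu$ with $\sigma_j(\tilde X)^2>u$. Let $N_k(u)$ count the eigenvalues of $\tilde X^HR_k\tilde X$ exceeding $cu$. Writing logarithms as integrals gives
$$\Psi\le\int_1^\infty\Big[m(u)\big(T-m(u)\big)+\sum_k\big((m(u)-1)^+-(N_k(u)-1)^+\big)\Big]\frac{du}{u}+O(1).$$
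The bracket is nonpositive when $m(u)=0$.

Otherwise, let $F$ be spanned by the first $m(u)$ left singular vectors of $\tilde X$. Then $\tilde X\tilde X^H\succeq uFF^H$, so $N_k(u)\ge r_k(F_0)$ for all $k$. By (6), the bracket is at most $D_1$. This case occurs only for $u<\|\tilde X\|^2$, which completes the proof.

## Appendix B: Proof of Theorem 5

### 1) Polynomials and genericity

Identify $x\in\mathbb C^M$ with $x(\zeta)=\sum_ix_i\zeta^{i-1}$. When the $\zeta_{kp}$ are distinct, $V_k$ consists of the polynomials of degree less than $M$ that are divisible by $\prod_p(\zeta-\zeta_{kp})$. This description makes sense for all complex roots, including repeated ones, and defines an algebraic map
$$\mathbb C^{\sum_ks_k}\to\mathcal G=\prod_k\mathrm{Gr}(M-s_k,M).$$
Call a point of $\mathcal G$ *confluent* if each $V_k$ consists of the multiples of $(\zeta-\zeta_k)^{s_k}$, with $\zeta_1,\dots,\zeta_K$ distinct.

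**Genericity principle.** *A Zariski closed subset of $\mathcal G$ that misses one confluent point is avoided by almost all geometries.*

Its preimage lies in the zero set of a nonzero polynomial in the roots. That zero set is null on the torus $|\zeta_{kp}|=1$, and hence corresponds to a null set of angles. The subset is also null in the irreducible variety $\mathcal G$. The bad sets in this appendix are closed because projection along a Grassmannian preserves Zariski closedness.

Let $E$ be a $p$-dimensional space of polynomials of degree less than $M$. Its Wronskian $\mathrm{Wr}(E)$ is a nonzero polynomial of degree at most $p(M-p)$, defined up to a scalar. It depends continuously on $E$ as a point of projective space. If the vanishing orders of $E$ at a point are $o_1<\dots<o_p$, the order of $\mathrm{Wr}(E)$ there is
$$\sum_{i=1}^p(o_i-i+1).\tag{15}$$
In particular, if an $e$-dimensional subspace of $E$ vanishes there to order at least $s$, then
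$$\operatorname{ord}\mathrm{Wr}(E)\ge e\,(s-p+e)^+.\tag{16}$$
We set $\mathrm{Wr}(\{0\})=1$.

We use two published results.

- **Eisenbud–Harris [12, Thm. 2.3].** Schubert varieties defined by orders of vanishing at distinct points have an intersection that is either empty or of the expected codimension. A nonempty intersection therefore has a nonzero product of classes.
- **Rado [14].** Subspaces $L_1,\dots,L_K$ contain linearly independent representatives if and only if $\dim\sum_{k\in J}L_k\ge|J|$ for every $J$.

By Rado's theorem, $F\in\mathrm{Gr}(K,M)$ satisfies the hypothesis of Proposition 1 exactly when
$$\dim\Big(F\cap\bigcap_{k\in J}V_k\Big)\le K-|J|\quad\text{for all nonempty }J.\tag{17}$$

### 2) Converse

Let $(n_k)$ be inadmissible. The points of $\mathcal G$ at which $\bigcap_k\Omega_k\ne\emptyset$ form a closed set. By the Eisenbud–Harris theorem, it contains no confluent point. Thus, for almost all geometries, the vector $(\max\{1,r_k(F)\})_k$ is admissible for every $F\in\mathrm{Gr}(K,M)$. Equations (7) and (8) give
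$$Td^+\le KT-\alpha K\bar n-(1-\alpha)K^2.$$

### 3) Achievability

Let $(n_k)$ be admissible. By Proposition 1, it suffices to find $F\in\bigcap_k\Omega_k$ satisfying (17). Put
$$a_k=K-n_k,\qquad b_k=s_k-n_k,\qquad f=K(M-K)-\sum_ka_kb_k\ge0.$$
Fix distinct nonzero numbers $t_1,\dots,t_f,w_1,\dots,w_K$. Let $\Sigma$ be the set of $F\in\bigcap_k\Omega_k$ whose Wronskian vanishes at all the $t_i$.

The set $\Sigma$ is nonempty at every point of $\mathcal G$. Indeed, admissibility makes $\bigcap_k\Omega_k$ nonempty, and its dimension is at least $f$. Each additional condition is a hyperplane in Plücker coordinates.

Fix a nonempty $J$ and put $j=|J|$. The points of $\mathcal G$ at which some $F\in\Sigma$ violates (17) for this $J$ form a closed set. We show that it misses a confluent point. Since there are finitely many $J$, the genericity principle then finishes the proof.

Suppose that it contains every confluent point. For small $\delta>0$, take $\zeta_k=\delta w_k$ for $k\in J$ and $\zeta_k=w_k$ otherwise. Let $F_\delta\in\Sigma$ violate (17). By (16) and the degree bound,
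$$\mathrm{Wr}(F_\delta)\ \propto\ \prod_k(\zeta-\zeta_k)^{a_kb_k}\prod_{i=1}^f(\zeta-t_i).$$
Along a sequence $\delta\to0$, the spaces $F_\delta$ converge to some $F_0$. Its Wronskian has order exactly $\omega=\sum_{k\in J}a_kb_k$ at zero. Let $o_1<\dots<o_K$ be the vanishing orders of $F_0$ there.

The violation of (17) gives a subspace of $F_\delta$ of dimension $K-j+1$ whose elements are divisible by $\prod_{k\in J}(\zeta-\delta w_k)^{s_k}$. Passing to the limit yields $o_j\ge\sum_{k\in J}s_k$. Since every $n_k\ge1$,
$$o_K-K+1\ \ge\ o_j-j+1\ \ge\ \sum_{k\in J}b_k+1.$$
Let $E_0\subset F_0$ be spanned by elements of orders $o_1,\dots,o_{K-1}$. By (15),
$$\operatorname{ord}_0\mathrm{Wr}(E_0)=\omega-(o_K-K+1)\le\omega-\sum_{k\in J}b_k-1.\tag{18}$$

Now choose hyperplanes $E_\delta\subset F_\delta$ converging to $E_0$. We have $\dim(E_\delta\cap V_k)\ge a_k-1$. By (16), $\mathrm{Wr}(E_\delta)$ vanishes to order at least $(a_k-1)^+b_k$ at $\delta w_k$, for each $k\in J$. These zeros converge to the origin, so
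$$\operatorname{ord}_0\mathrm{Wr}(E_0)\ge\sum_{k\in J}(a_k-1)b_k=\omega-\sum_{k\in J}b_k.$$
This contradicts (18).

## Appendix C: Proof of Theorem 9

### 1) Upper bound

At a confluent point, let $E\subset\mathbb C^M$ have dimension $p\le\mu$, and suppose that $\dim(E\cap V_k)\ge e_k\ge0$. By (16) and the degree bound,
$$\sum_ke_k(s_k-\mu)^+\le p(M-p)\le pM.$$
For each of the finitely many $(p,e)$ with $0\le e_k\le p$ that violate this inequality, the existence of such an $E$ is a closed condition on $\mathcal G$. Hence, for almost all geometries,
$$\sum_k\rho_k^-\dim(E\cap V_k)\le\dim E\quad\text{whenever }\dim E\le\mu.$$
Given $F$ in (6), choose $W_k\subset F\cap V_k$ of dimension $\min\{m-1,\dim(F\cap V_k)\}$. These are proper subspaces of $F\cong\mathbb C^m$ and satisfy (11) for $\rho^-$. Thus $D_1\le D(\rho^-)$, and Theorem 3 applies.

### 2) Lower bound

Fix $m\le\mu$ and proper subspaces $W_k$ satisfying (11) for $\rho^+$. Choose nonzero row vectors $l_k$ that annihilate $W_k$. Failure of (11) is a closed condition, so (11) survives small perturbations of the $W_k$. By moving each pair $(W_k,l_k)$ with a linear map near the identity, we may assume that $l_1,\dots,l_m$ are linearly independent.

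Conditions (i) and (ii) of Proposition 2 define a Zariski open subset of $\mathcal G$. Condition (i) is a full-rank condition. Where it holds, $\ker\Phi$ is a vector bundle, as are the annihilators of the $V_k$. Condition (ii) then says that certain polynomials do not vanish identically on their fibers. It therefore suffices to check both conditions at one confluent point.

Regard $X\in\mathbb C^{M\times m}$ as a row $X(\zeta)$ of $m$ polynomials. Fix a set $J$ of at most $m$ UEs. We claim that the following data can be prescribed freely:

- the restrictions $X^{(i)}(\zeta_k)|_{W_k}$, for $1\le i<s_k$ and all $k$;
- the restrictions $X(\zeta_k)|_{W_k}$, for $k\notin J$;
- the full rows $X(\zeta_k)$, for $k\in J$.

If not, there is a nontrivial relation $\sum_{k}\sum_{i<s_k}X^{(i)}(\zeta_k)v_{ki}/i!=0$ valid for all $X$. Here $v_{ki}\in W_k$, except possibly when $i=0$ and $k\in J$. Define
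$$\varphi(\zeta)=\sum_{k,i}\frac{v_{ki}}{(\zeta-\zeta_k)^{i+1}}.$$
The relation says that the finite residues of $X\varphi$ sum to zero for every $X$ of degree less than $M$. Hence $\varphi=O(\zeta^{-M-1})$ at infinity.

Let $E$ be the span of the $v_{ki}$, with $p=\dim E\ge1$ and $e_k=\dim(E\cap W_k)$. The coordinates of $\varphi$ in a basis of $E$ are $p$ linearly independent rational functions. Their Wronskian is nonzero and vanishes at infinity to order at least $p(M+1)$.

To bound its pole at $\zeta_k$, use a basis of $E$ that extends a basis of $E\cap W_k$. Then $e_k$ coordinates have poles of order at most $s_k$. The others are regular if $k\notin J$, and have at most simple poles if $k\in J$. The Wronskian thus has a pole of order at most $e_k(s_k+p-1)$, plus $p^2$ if $k\in J$.

A nonzero rational function has as many zeros as poles. Using (11) for $\rho^+$, we obtain
$$p(M+1)\le\sum_ke_k(s_k+\mu)+mp^2\le p(M-\mu^2)+p\mu^2=pM.$$
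This contradiction proves the claim.

Taking $J=\emptyset$ gives (i). Taking $J=\{1,\dots,m\}$ gives an element of $\ker\Phi$ with the independent rows $X(\zeta_k)=l_k$, $k\le m$. Taking $J=\{k\}$ gives an element with $X(\zeta_k)\ne0$. A generic element of the vector space $\ker\Phi$ has all these properties at once. Evaluation at $\zeta_k$ belongs to the annihilator of $V_k$, so (ii) follows. Proposition 2 now gives $Td^-\ge D(\rho^+)$.

### 3) Large arrays

The value $D(\rho)$ depends only on which of the inequalities $\sum_k\rho_ke_k\le p$ hold, for $1\le p\le\mu$ and $e\in\{0,\dots,\mu\}^K$. Under the assumption in part 2), none of them is an equality, so $D$ is constant near $\rho$. Both $\rho^-$ and $\rho^+$ converge to $\rho$, and part 2) follows from part 1).
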